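# Data Quality Variance Identifies the Causal Predictor: A Sharp Threshold for OoD Generalization from One Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OoD) generalization methods usually need several training domains, and they treat uneven data quality as a nuisance. We prove that uneven quality can replace the domains. In our regression model every sample has a hidden noise precision. Spurious features see the label through Gaussian noise, followed by an arbitrary unknown map. The causal predictor is identifiable from one domain if the range of the precisions exceeds the precision of the spurious channel, and it is not identifiable if the range is smaller. Above this threshold, a single penalty learns it over any function class of finite VC complexity. With two quality levels, the minimax sample size for accuracy $\epsilon$ is the complexity of the class times $\epsilon^{-2}\exp(\Theta(\sqrt{\log(1/\epsilon)}))$.

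## 1 Introduction

Empirical risk minimization (ERM) uses every feature that correlates with the label, including effects of the label that may behave differently at test time. Invariant risk minimization (IRM; Arjovsky et al. 2019) tries to remove such spurious features by comparing training domains. Yu et al. (2022) observed that OoD methods suffer when the density and noise level of the data vary. They proposed Regularization Penalty Optimization (RPO), which limits the influence of low-quality samples and domains. Their theory treats one-dimensional regression without spurious features. It therefore leaves open what variance in data quality does to the *possibility* of OoD generalization.

We show that this variance can be what makes OoD generalization possible. If all samples have the same Gaussian noise, a spurious feature can move the conditional law of the label without changing its shape. A mixture of noise levels has a shape that marks its own center. A spurious feature can forge that mark only if it observes the label precisely enough.

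We make four contributions. (i) We find the exact threshold at which hidden, sample-level quality variance identifies the causal predictor. It needs no domain labels, no quality labels and no parametric form for the predictor or the feature mixing. (ii) We give a penalty that learns this predictor above the threshold, with no dependence on the input dimension beyond the complexity of the function class. (iii) For two quality levels we prove a matching lower bound on the sample size. (iv) We show that reweighting low-quality data cannot remove the spurious dependence, and that discarding them can destroy identifiability.

## 2 Preliminaries

**OoD Generalization.** A domain generates a latent cause $Z$ and a label $Y=f_*(Z)+\text{noise}$, where the noise has mean zero given $Z$. It then draws the observed features $X$ from a Markov kernel given $(Z,Y)$. All spaces are standard Borel. We assume that one function, common to all domains, reads $f_*(Z)$ from $X$, and we write it as $f_*(X)$.

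Let $R^e(f)=\mathbb E_e(Y-f(X))^2$ be the risk in domain $e$. The risk of $f_*$ does not depend on the kernel, and it is the Bayes risk when the kernel ignores $Y$. Thus $f_*$ minimizes the worst-case risk over kernels. We call it the *causal predictor*.

**Data quality.** In the training data each sample has an unobserved precision $\tau$:
$$Y=f_*(Z)+\xi/\sqrt{\tau},\qquad \tau\mid Z\sim G_Z,\qquad \xi\sim N(0,1)\text{ independent of }(Z,\tau).$$
A *quality law* is a probability measure $G$ on an interval $[\tau_-,\tau_+]\subset(0,\infty)$ with atoms at both ends. Every law with finitely many noise levels qualifies. Its *range* and its noise density are
$$\Delta(G)=\tau_+-\tau_-,\qquad q_G(t)=\int\sqrt{\tau/2\pi}\,e^{-\tau t^2/2}\,G(d\tau).$$
We assume that $G_Z$ is a quality law and is determined by $X$. The latter holds if $X$ determines $Z$, or if $G_Z$ is constant. The law of $Z$ is arbitrary, so any density variance is allowed.

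**Spurious features.** The training features are generated by
$$U=Y+s\zeta,\qquad X\sim K(\cdot\mid Z,U),\tag{1}$$
where $\zeta\sim N(0,1)$ is independent and $K$ is an arbitrary unknown kernel. Given $(Z,U)$, the features carry no further information on $Y$ or $\tau$. We call $s^{-2}$ the *precision of the spurious channel*.

For example, take $S=b(Z)Y+c(Z)+N(0,\Sigma(Z))$ in any dimension, with $b^\top\Sigma^{-1}b\le s^{-2}$. Then any nonlinear or random mixing of $(Z,S)$ has the form (1). Label-plus-Gaussian-noise features of this kind appear in the first example of Arjovsky et al. (2019) and in the regression experiments of Yu et al. (2022). Domains with different $b,c,\Sigma$ and the same quality law can be pooled by including the domain in $Z$. Test domains need not satisfy (1).

A *model* is a choice of latent space, law of $Z$, $f_*$, $G_Z$, $s$ and $K$ with these properties.

## 3 Our Method

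| Symbol | Description |
|---|---|
| $f_*$ | Causal predictor |
| $q_G$, $\Delta(G)$ | Noise density and range of the quality law $G$ |
| $s^{-2}$ | Precision of the spurious channel |
| $\varphi_s$ | Density of $N(0,s^2)$ |
| $P_X$ | Training law of the features |
| $\mathcal F$, $V$ | Function class and its complexity |

*Table 1: Main notation.*

The method rests on a factorization (Lemma 1). Given $X=x$, the residual $t=Y-f_*(x)$ has density
$$q_{G_x}(t)\,k_x(t).\tag{2}$$
The first factor comes from data quality. The second is a Gaussian smoothing of a positive measure and comes from the spurious mechanism. Both are unknown, and so is the center $f_*(x)$.

### 3.1 Sharp Relationship Among Data Quality, Spurious Features and Identifiability

**Theorem 1 (Threshold for identification).**

**(a)** *Suppose that two models give the same law of $(X,Y)$, and that each satisfies $\Delta(G_Z)>s^{-2}$ almost surely for its own $s$. Then their causal predictors agree $P_X$-almost surely.*

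**(b)** *Let $G$ be any quality law with $\Delta(G)<s^{-2}$, and let $d>0$. There are two models with $G_Z\equiv G$, this $s$ and a four-point feature space that give the same law of $(X,Y)$. For every learner and every sample size, one of them has a test domain in which*
$$\mathbb E R^e(\hat f)-R^e(f_*)\ge d^2/4.$$
*That domain keeps the law of $(Z,Y)$, and its features lie in the training support.*

Only the range matters in part (a). The fraction of high-quality samples can be arbitrarily small. Part (b) includes homogeneous noise of arbitrarily small variance.

The proof continues (2) to the complex plane. A single Gaussian has no zeros. A mixture has infinitely many, and they lie along two diagonals that cross at $f_*(x)$. To imitate a different center, $k_x$ would have to vanish along a second pair of diagonals. An uncertainty principle of Hardy's type shows that a function smoothed at scale $s$ cannot do so when $\Delta>s^{-2}$. When $\Delta<s^{-2}$ it can, and the two sets of zeros can then be exchanged. See Appendices A.1–A.3.

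### 3.2 A Penalty with Optimal Sample Complexity

Fix $s>0$ and $B\ge2$. Let $\mathcal G$ be the set of quality laws on $[1/B,B]$ whose two end atoms have mass at least $1/B$ and whose range is at least $s^{-2}+1/B$. Let $\mathcal G_2\subset\mathcal G$ consist of the laws with exactly two levels.

We observe $n$ independent samples from a model with $G_Z\equiv G\in\mathcal G$, where $G$ is unknown. Let $\mathcal F\ni f_*$ be a countable class of functions with values in $[-B,B]$. Let $V\ge1$ bound the VC dimension of the sets
$$E_{f,g,J,t}=\{(x,y): f(x)-g(x)\in J,\ y-f(x)\le t\},$$
where $f,g\in\mathcal F$, $J$ is an interval and $t\in\mathbb R$. One can take $V=O(\log|\mathcal F|)$ for a finite class and $V=O(p)$ for a $p$-dimensional linear class. For ReLU networks with $p$ weights and depth $L$, one can take $V=O(pL\log p)$ (Bartlett et al. 2019).

On any event defined by $X$, the residual of $f_*$ has a sub-probability density in
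$$\mathcal A=\{q_{G'}\cdot(\varphi_s*\kappa):\ G'\in\mathcal G,\ 0\le\kappa\le1\}.$$
We penalize departures from this form. With $P_n$ the empirical measure, put
$$\Pi_n(f)=\sup_{g\in\mathcal F}\ \sup_J\ \inf_{\mu\in\mathcal A}\ \sup_t\ \Big|P_n(E_{f,g,J,t})-\int_{-\infty}^t\mu\Big|.\tag{3}$$

> **Algorithm 1.** Given the samples, $\mathcal F$, $s$ and $B$:
> 1. For a candidate $f$ and a rival $g$, select the samples on which $f-g$ lies in an interval $J$.
> 2. Measure the Kolmogorov distance from their residuals $Y_i-f(X_i)$ to $\mathcal A$.
> 3. Let $\Pi_n(f)$ be the largest such distance.
> 4. Return $\hat f$ with $\Pi_n(\hat f)\le\inf_{\mathcal F}\Pi_n+n^{-1/2}$.

**Theorem 2 (Learning from one domain).** *Let $\alpha\in(0,1)$ and $\eta=\sqrt{(V+\log(1/\alpha))/n}$. With probability at least $1-\alpha$, the bound*
$$P_X\big(|\hat f-f_*|\ge\epsilon\big)\le\delta\tag{4}$$
*holds in the following cases.*

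**(a)** *For all $\epsilon,\delta>0$ such that $\eta\le\eta_0$, where $\eta_0>0$ depends only on $\epsilon,\delta,s,B$.*

**(b)** *If $\mathcal G_2$ replaces $\mathcal G$ in the assumption and in the penalty, and $\eta\le\frac12$, then for all $\delta\le\frac12$ with*
$$\epsilon=\eta\,\delta^{-C}\exp\Big(C\sqrt{\log(1/\delta)\log(1/\eta)}\Big).$$
*In particular, $\|\hat f-f_*\|_{L^2(P_X)}^2\le C\eta^{c}$. The constants $C,c>0$ depend only on $s,B$.*

No constant depends on the feature space, the law of $Z$ or the kernel $K$. By the triangle inequality, (4) gives
$$\sqrt{R^e(\hat f)}\le\sqrt{R^e(f_*)}+\epsilon+2B\sqrt{\Lambda\delta}$$
simultaneously in all test domains whose feature law is at most $\Lambda P_X$, however their features depend on the label.

For fixed $\delta$ and $\alpha$, part (b) needs $V\epsilon^{-2}\exp(C\sqrt{\log(1/\epsilon)})$ samples. The last factor grows more slowly than any power of $1/\epsilon$, and it cannot be removed.

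**Theorem 3 (Lower bound).** *For every $s>0$ and every two-level quality law $G$ there is $c>0$ with the following property. For all $0<\epsilon<c$ and $N\ge1$, there is a class $\mathcal F$ of $2^N$ functions such that, if*
$$n\le cN\epsilon^{-2}\exp\big(c\sqrt{\log(1/\epsilon)}\big),$$
*then every learner has $\mathbb E\,P_X(|\hat f-f_*|\ge\epsilon)\ge1/25$ in some model with $f_*\in\mathcal F$. This holds even if the learner knows $G$ and $s$.*

Theorem 2 is a stable form of the argument for Theorem 1. The additional difficulty is that we cannot condition on a high-dimensional $x$. We condition only on the scalar $f(X)-f_*(X)$, which turns out to preserve enough of (2). See Appendices A.4 and A.5.

**Extension to Other Mechanisms.** The threshold arises because $K$ is arbitrary and the quality is hidden. If either difficulty is removed, any amount of quality variance suffices.

**Proposition 1.** *Within each of the following families, the training distribution determines $f_*$ almost surely.*

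**(a)** *There is one domain, with $\Delta(G_Z)>0$. In place of (1), $X$ is an injective measurable function of $(Z,S)$, where $S=h(Z,Y)+N(0,\Sigma(Z))$, $\Sigma(Z)$ is positive definite, and each $h(Z,\cdot)$ extends to an entire function.*

**(b)** *There are two labelled domains, with equivalent laws of $Z$ and Gaussian noise of precisions $\tau_1(Z)\ne\tau_2(Z)$. They share one arbitrary kernel from $(Z,Y)$ to $X$. The features determine $Z$, and the law of $Y$ given $X$ has at least three support points.*

**Discussions on Implementation.** The proof of Theorem 2 uses the sample only through the probabilities of the sets $E_{f,g,J,t}$. It therefore holds with $\eta+\gamma$ in place of $\eta$ if the sampling law is within total variation $\gamma$ of a model, or if a fraction $\gamma$ of the samples is corrupted. A lower bound on $s$ can be used in place of $s$, provided that the range condition holds for that bound. We do not claim that Algorithm 1 runs in polynomial time, and our constants deteriorate near the threshold.

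## 4 Examples

We report no experiments. The following calculations compare the theory with existing approaches.

**Reweighting and IRM.** Let $X=(Z,U)$. Gaussian conditioning gives
$$\mathbb E[Y\mid X,\tau]=f_*(Z)+\frac{U-f_*(Z)}{1+s^2\tau}.$$
Consider population least squares over all predictors, with any nonnegative weights that depend on $X$ and on the true quality $\tau$. Its solution averages the expression above. It therefore keeps at least a fraction $1/(1+s^2\tau_+)$ of the spurious term $U-f_*(Z)$. Adding the IRM penalty to ERM in one domain does not help, because the penalty vanishes at $\mathbb E[Y\mid X]$.

**A few good samples.** Let $s=1$. Give 1% of the samples noise standard deviation $0.9$, and give the rest $3$. The spurious feature $U$ has training risk $1$, while $f_*$ has training risk about $8.9$. Yet $\Delta\approx1.12>1$, so Theorems 1(a) and 2(b) recover $f_*$ for every admissible kernel $K$.

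**Cleaning the data.** In the same example, let an oracle delete all the noisy samples. Then $\Delta=0$, and by Theorem 1(b) the remaining data no longer identify $f_*$ in general.

## 5 Related Work

Invariance methods (Peters et al. 2016; Arjovsky et al. 2019) need several labelled domains, and nonlinear IRM can fail even then (Rosenfeld et al. 2021). Gu et al. (2024) obtain nonparametric guarantees from several domains when the causal variables are coordinates of $X$. Other methods infer or synthesize domains (Creager et al. 2021; Yang et al. 2026). Lin et al. (2022) show that learning invariance without a domain partition is impossible without further assumptions. Theorem 1 supplies such an assumption and its exact boundary.

The closest idea is identification through non-Gaussian noise (Shimizu et al. 2006), together with additive noise models (Peters et al. 2014). These results concern variables that are observed unmixed. Non-Gaussianity alone does not undo nonlinear mixing (Hyvärinen and Pajunen 1999). Existing results for nonlinear mixing use interventions (Buchholz et al. 2023) or restrict both the latent law and the mixing map (Kivva et al. 2022). We recover only the predictor, which is why the mixing can be arbitrary.

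Identification through *observed* changes of variance goes back at least to Rigobon (2003). Montagna and Locatello (2026) recover nonlinear causal graphs from two auxiliary environments. Proposition 1(b) is an elementary instance of the density-ratio principle used by Varıcı et al. (2023). Work on uneven noise without spurious features includes Cao et al. (2021), Compton and Valiant (2024), and Compton and Schramm (2026).

Several tools are borrowed. Lemma 2 is a finite-radius form of the Phragmén–Lindelöf argument of Hardy (1933). Exchanging zeros is a known source of ambiguity in phase retrieval (Akutowicz 1956). The penalty (3) is a minimum-distance criterion (Devroye and Lugosi 2001). Factors of the form $\exp(\sqrt{\log n})$ also occur in supersmooth deconvolution (Butucea and Tsybakov 2008).

## 6 Conclusion

Variance in data quality can support OoD generalization from a single domain. Under (1), it does so when the range of the noise precisions exceeds the precision of the spurious channel, and it can fail when the range is smaller. Our results require the label noise to arise before the spurious features do. They do not cover hidden confounding, classification or the boundary case $\Delta=s^{-2}$. Efficient algorithms, and sharp rates for more than two quality levels, remain open.

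## Appendix A: Proofs

Throughout, $z=a+ib$ is a complex variable. The constants $C,c>0$ may change from line to line.

### A.1 The factorization

**Lemma 1.** *In any model, the conditional density of $Y-f_*(X)$ given $X$ is $q_{G_X}k_X$. The function $k_X$ is entire, is nonnegative on $\mathbb R$, and satisfies*
$$|k_X(z)|\le C\,H(X)(1+|z|)^2e^{b^2/2s^2},\qquad\mathbb EH(X)=\pi,\tag{5}$$
*where $C$ depends only on $s$. If $G_Z\equiv G$, then on any event $\{X\in A\}$ the residual has sub-density $q_G\cdot(\varphi_s*\kappa)$ for some $0\le\kappa\le1$.*

*Proof.* Put $W=U-f_*(Z)$ and $D=(q_{G_Z}*\varphi_s)(W)$. Thus $D$ is the conditional density of $W$ given $Z$, evaluated at $W$. Given $(Z,W,X)$, the residual has density $q_{G_Z}(t)\varphi_s(W-t)/D$. Since $X$ determines $G_Z$, the factorization holds with
$$k_X(z)=\mathbb E\big[\varphi_s(W-z)/D\mid X\big].$$

Define $H(X)=\mathbb E[(1+W^2)^{-1}/D\mid X]$. Then $\mathbb EH(X)=\int(1+w^2)^{-1}dw=\pi$. Moreover,
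$$|\varphi_s(w-z)|=\varphi_s(w-a)e^{b^2/2s^2}\le C\,\frac{1+a^2}{1+w^2}\,e^{b^2/2s^2}.$$
This gives (5), and dominated convergence shows that $k_X$ is entire.

If $G_Z$ is constant, the residual is independent of $(Z,\zeta)$. The last claim then holds with $\kappa(w)=\mathbb E\,K(A\mid Z,f_*(Z)+w)$. ∎

### A.2 An uncertainty principle

**Lemma 2.** *Given $c_1,C_1>0$, there are $\theta,c_2>0$ such that the following holds for every $R>0$. Let $m$ be holomorphic near the disc $|z|\le R$. Suppose that $|m|\le e^{C_1R^2}$ in the disc, and that $|m(z)|\le e^{-c_1|z|^2}$ on the parts of both coordinate axes in the disc. Then $|m(z)|\le e^{-c_2R^2}$ for $|z|\le\theta R$.*

*Proof.* Rotate a given quadrant onto the first one and put $w=z^2/R^2=re^{i\phi}$. Then $u=R^{-2}\log|m|$ is subharmonic in the upper half of the unit disc. It satisfies $u\le-c_1|w|$ on the diameter and $u\le C_1$ on the arc.

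The function
$$v(w)=\tfrac2\pi\operatorname{Re}\big(iw\log(-iw)\big)=\tfrac2\pi r\big[\sin\phi\,\log(1/r)+(\tfrac\pi2-\phi)\cos\phi\big]$$
is harmonic, equals $|w|$ on the diameter, and is at most $1$ on the arc. The harmonic measure of the arc is
$$\omega(w)=\tfrac2\pi\arctan\frac{2r\sin\phi}{1-r^2},$$
which is at most $2r\sin\phi$ for $r\le\frac12$. By the maximum principle, $u\le-c_1v+(C_1+c_1)\omega$.

Choose $r=\theta^2\le\frac12$ so small that $\frac2\pi c_1(\log(1/r)-1)\ge2(C_1+c_1)$. At this radius,
$$u\le-\tfrac2\pi c_1r\big[\sin\phi+(\tfrac\pi2-\phi)\cos\phi\big]\le-\tfrac2\pi c_1r,$$
because $\cos\psi+\psi\sin\psi\ge1$ for $|\psi|\le\pi/2$. The claimed bound therefore holds on the circle $|z|=\theta R$, and hence inside it. ∎

For a quality law $G$, dominated convergence shows that $q_G(z)e^{\tau_-z^2/2}$ tends uniformly to a positive constant as $\operatorname{Re}z^2\to+\infty$. The same holds for $q_G(z)e^{\tau_+z^2/2}$ as $\operatorname{Re}z^2\to-\infty$. Hence
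$$q_G(z)=0\ \Longrightarrow\ |a^2-b^2|\le C_G.\tag{6}$$

**Lemma 3.** *Let $G,\tilde G$ be quality laws with $\Delta(\tilde G)>s^{-2}$, and let $d\ne0$ be real. Let $k$ be entire with $|k(z)|\le C(1+|z|)^2e^{b^2/2s^2}$. If $q_G(z+d)k(z)/q_{\tilde G}(z)$ is entire, then $k\equiv0$.*

*Proof.* By (6), both $a^2-b^2$ and $(a+d)^2-b^2$ are bounded on the common zeros of $q_{\tilde G}$ and $q_G(\cdot+d)$. So $a$ and $b$ are bounded there, and there are only finitely many common zeros. Hence $pk/q_{\tilde G}$ is entire for some nonzero polynomial $p$.

Choose $\lambda$ with $\tilde\tau_-<\lambda<\tilde\tau_+-s^{-2}$, and put
$$m(z)=p(z)k(z)e^{-\lambda z^2/2}/q_{\tilde G}(z).$$
An entire quotient of two entire functions that are $O(e^{C|z|^2})$ is itself $O(e^{C'|z|^2})$ (Lindelöf's theorem; see Levin 1996). Thus $|m(z)|\le Ce^{C|z|^2}$.

The end atoms give $q_{\tilde G}(a)\ge ce^{-\tilde\tau_-a^2/2}$ and $q_{\tilde G}(ib)\ge ce^{\tilde\tau_+b^2/2}$. By the choice of $\lambda$, we get $|m(z)|\le Ce^{-c|z|^2}$ on both axes. Apply Lemma 2 to $m/C$ and let $R\to\infty$. This gives $m\equiv0$, so $k\equiv0$. ∎

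### A.3 Proof of Theorem 1

**(a)** Mark the second model with tildes, and order the two so that $s\ge\tilde s$. Then $\Delta(\tilde G_x)>s^{-2}$. For almost every $x$, the two conditional densities of $Y$ agree. Both are entire, so with $d=\tilde f_*(x)-f_*(x)$,
$$q_{G_x}(z+d)\,k_x(z+d)=q_{\tilde G_x}(z)\,\tilde k_x(z)\qquad\text{for all }z.$$
If $d\neq0$, Lemmas 1 and 3 give $k_x\equiv0$. This is impossible, because $q_{G_x}k_x$ is a probability density.

**(b)** We first describe a pair of models that is also used for Theorem 3. Write $q=q_G$. Let $Z$ be uniform on $\{0,d\}$, with $f_*(Z)=Z$. Take functions $\kappa_0,\kappa_d:\mathbb R\to[0,1]$, and toss a coin with probability of heads $\kappa_Z(U)$.

- On tails, both models output a symbol $\circ_Z$ that reveals $Z$.
- On heads, model $+$ outputs $1$ if $Z=0$ and $2$ if $Z=d$. Model $-$ does the reverse.

In each model $X$ determines $Z$. Put $k_j=\varphi_s*\kappa_j$ and
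$$p_0(y)=\tfrac12q(y)k_0(y),\qquad p_d(y)=\tfrac12q(y-d)k_d(y).\tag{7}$$
The two laws of $(X,Y)$ differ only by exchanging $p_0$ and $p_d$ between the symbols $1$ and $2$.

Since $\Delta(G)<s^{-2}$, we can choose $\lambda$ with $\tau_+-s^{-2}<\lambda<\tau_-$. Set
$$k_0(y)=c\,e^{\lambda y^2/2}q(y-d),\qquad k_d(y)=c\,e^{\lambda y^2/2}q(y).$$
Then $p_0=p_d$, so the two laws coincide.

It remains to check that these $k_j$ are allowed. Each is a mixture of Gaussian bumps of height $O(c)$. Their precisions $\tau-\lambda$ lie in a compact subset of $(0,s^{-2})$. Each bump is therefore $\varphi_s$ convolved with a Gaussian bump of height $O(c)$. For small $c$ we obtain $k_j=\varphi_s*\kappa_j$ with $0\le\kappa_j\le1$.

In the test domain, let the coin always land heads. Then $X$ is uniform on $\{1,2\}$, and the excess risk is $\mathbb E_e(\hat f-f_*)^2$. The learner has the same law in both models, while the two causal predictors differ by $d$ at both symbols. The excess risk, averaged over the two models, is therefore at least $d^2/4$. ∎

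### A.4 Proof of Theorem 2

Constants here depend only on $s$ and $B$, unless stated otherwise. We need two more lemmas.

**Lemma 4 (Continuation).** *Let $\mu,\tilde\mu$ be nonnegative mixtures of normal densities with precisions at most $B+s^{-2}$, each of total mass at most $C$. Suppose that their distribution functions differ by at most $C\eta$, where $\eta\le\frac12$. Put $L=\sqrt{\log(1/\eta)}$. Then for $R\ge1$ and $|z|\le2R$,*
$$|\mu(z)-\tilde\mu(z)|\le\eta\,e^{CR^2+CRL}.$$

*Proof.* We have $|\mu(z)|+|\tilde\mu(z)|\le Ce^{Cb^2}$. So the difference $F$ of the distribution functions extends to an entire function with $|F(z)|\le Ce^{Cb^2}$. On the real line, $|F|\le C\eta$.

For $|b|\le L$, the three-lines theorem gives $|F(z)|\le C\eta e^{C|b|L}$. For $|b|>L$, the crude bound gives $|F(z)|\le C\eta e^{Cb^2}$, because $\eta^{-1}=e^{L^2}$. Cauchy's estimate for $F'$ on unit discs finishes the proof. ∎

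For a law in $\mathcal G_2$, the noise density is a constant times $e^{-\tau_-z^2/2}Q(z)$, where
$$Q(z)=1+\beta e^{-\Delta z^2/2},\qquad c\le\beta\le C.$$
The zeros of $Q$ are the solutions of
$$a^2-b^2=\frac{2\log\beta}{\Delta},\qquad ab=\frac{\pi(2j+1)}{\Delta},\quad j\in\mathbb Z.\tag{8}$$
They are simple, with $|Q'(z)|=\Delta|z|\ge c$. At most $CR^2$ of them lie in $|z|\le2R$, and those are at distance at least $c/R$ from both axes.

**Lemma 5 (Sampling at the zeros).** *There are $R_0,\theta'>0$ such that the following holds for $R\ge R_0$. Let $h$ be entire with $|h(z)|\le M(1+|z|)^4e^{b^2/2s^2}$. Suppose that $|h|\le\nu$ at all zeros of $Q$ in $|z|\le2R$. Then for real $|t|\le\theta'R$,*
$$|h(t)|\le CMe^{-cR^2}+\nu e^{CR^2}.$$

*Proof.* Put $\lambda=1/(2B)$ and $F(z)=h(z)e^{-\lambda z^2/2}/Q(z)$. We have $Q(a)\ge1$, $Q(ib)\ge\beta e^{\Delta b^2/2}$ and $\Delta\ge s^{-2}+2\lambda$. Hence $|F(z)|\le CMe^{-\lambda|z|^2/4}$ on both axes.

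Choose $R'\in[R,2R]$ with $\Delta R'^2/2\in2\pi\mathbb Z$. For large $R$ and $|z|=R'$, the point $\Delta z^2/2-\log\beta$ is at distance at least $1$ from $i\pi(2\mathbb Z+1)$. On this circle, therefore, $|Q|\ge c$ and $|F|\le Me^{CR^2}$. The circle is also at distance at least $c/R$ from the zeros of $Q$.

Let $T$ be the sum of the principal parts of $F$ inside the circle. Each residue is at most $\nu e^{CR^2}$ in modulus. So $|T|\le\nu e^{CR^2}$ on the circle and on both axes.

The function $m=F-T$ is holomorphic in the closed disc. Put $M'=CM+\nu e^{CR^2}$, with $C$ large enough. Then $|m|\le M'e^{-\lambda|z|^2/4}$ on the axes within the disc. By the maximum principle, $|m|\le M'e^{CR^2}$ throughout the disc. Lemma 2 now gives $|m|\le M'e^{-c_2R^2}$ for $|z|\le\theta R$.

Finally, $h=(m+T)Qe^{\lambda z^2/2}$, and $Q$ is bounded on $\mathbb R$. Choose $\theta'\le\theta$ with $\lambda\theta'^2\le c_2$. ∎

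**Reduction to a deterministic statement.** By the VC inequality (Devroye and Lugosi 2001), with probability at least $1-\alpha$ the empirical and true probabilities of all the sets $E_{f,g,J,t}$ differ by at most $C\eta$. Let $\Pi$ be the population version of (3). Lemma 1 gives $\Pi(f_*)=0$, so on this event $\Pi(\hat f)\le C\eta$. It suffices to prove (4) for a fixed $f\in\mathcal F$ with $\Pi(f)\le C\eta$.

Write $q=q_G$ and $d(X)=f(X)-f_*(X)\in[-2B,2B]$. For an interval $J\subset[-2B,2B]$, put $A=\{d(X)\in J\}$ and
$$H_J=\mathbb E[1_AH(X)],\qquad k_J(z)=\mathbb E[1_A\,k_X(z+d(X))],$$
$$\mu_J(z)=\mathbb E[1_A\,q(z+d(X))\,k_X(z+d(X))].$$
Then $\mu_J$ is the sub-density of $Y-f(X)$ on $A$. Taking $g=f_*$ in the penalty shows that its Kolmogorov distance $D_J$ from $\mathcal A$ is at most $C\eta$.

A product of two normal densities is a multiple of a normal density. So $\mu_J$ and all members of $\mathcal A$ are mixtures of the kind in Lemma 4. By (5), for any $d_0\in J$ and $R\ge1$,
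$$|k_J(z)|\le CH_J(1+|z|)^2e^{b^2/2s^2},\qquad\mu_J(t)\le CH_Je^{-ct^2}\quad(t\in\mathbb R),\tag{9}$$
$$|\mu_J(z)-q(z+d_0)k_J(z)|\le|J|\,H_J\,e^{CR^2}\qquad(|z|\le2R).\tag{10}$$
In particular $P(A)\le CH_J$. For disjoint intervals, $\sum_JH_J\le\pi$.

**Proof of (a).** We claim that there are $\rho,\gamma\in(0,1)$, depending only on $\epsilon,\delta,s,B$, with the following property. If $J$ has length at most $\rho$ and lies in $\{\epsilon\le|d|\le2B\}$, then
$$D_J<\gamma H_J\ \Longrightarrow\ P(A)\le\delta H_J/4.$$

Suppose not. Then there is a sequence of models, candidates and intervals with $|J|\to0$, $D_J/H_J\to0$ and $P(A)>\delta H_J/4$. For each term choose $\tilde q\tilde k\in\mathcal A$ whose distance from $\mu_J$ is $o(H_J)$.

The class $\mathcal G$ is weakly compact. By (9) and Montel's theorem, we can pass to a subsequence along which $d_0\to d\ne0$ and
$$q\to q_\infty,\qquad\tilde q\to\tilde q_\infty,\qquad k_J/H_J\to k$$
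locally uniformly on $\mathbb C$. Here $q_\infty$ and $\tilde q_\infty$ come from laws in $\mathcal G$, and $k$ has the growth required in Lemma 3.

By (10), $\mu_J/H_J\to q_\infty(\cdot+d)k$. By (9) and dominated convergence, this limit has integral at least $\delta/4$. So $k\not\equiv0$.

Both $\mu_J/H_J$ and $\tilde q\tilde k/H_J$ have bounded mass. Lemma 4 therefore shows that they have the same locally uniform limit. Hence $\tilde k/H_J$ converges uniformly on every circle that avoids the zeros of $\tilde q_\infty$, and so also inside it. Thus $q_\infty(\cdot+d)k/\tilde q_\infty$ is entire. This contradicts Lemma 3 and proves the claim.

Partition $\{\epsilon\le|d|\le2B\}$ into at most $C/\rho$ such intervals. An interval with $D_J\ge\gamma H_J$ has $P(A)\le CH_J\le C\eta/\gamma$. Therefore
$$P_X(|f-f_*|\ge\epsilon)\le\frac{\pi\delta}{4}+\frac{C\eta}{\gamma\rho}.$$
This is at most $\delta$ when $\eta$ is small enough.

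**Proof of (b).** Fix $R\ge R_0$ and $\rho\in(0,1)$. Partition $\{\epsilon\le|d|\le2B\}$ at the points $\pm\epsilon(1+\rho)^j$. For each interval $J$, let $d_0$ be its endpoint nearest to zero. Then $|J|\le\rho|d_0|$ and $\sum_J|d_0|^{-1}\le4/(\rho\epsilon)$.

Fix $J$, and choose $\tilde q\tilde k\in\mathcal A$ within distance $C\eta$ of $\mu_J$. Let $Q$ and $\tilde Q$ be the two-level factors of $q$ and $\tilde q$. Put $\eta'=\eta e^{CR^2+CRL}$. At every zero $z$ of $\tilde Q$ with $|z|\le2R$, Lemma 4 and (10) give
$$|q(z+d_0)|\,|k_J(z)|\le\eta'+\rho|d_0|H_Je^{CR^2}.\tag{11}$$

*Step 1: the first factor in (11) is rarely small.* By (8), $a^2-b^2$ takes a constant value $a_1$ on the zeros of $\tilde Q$. So on these zeros,
$$u:=\tfrac\Delta2\operatorname{Re}(z+d_0)^2-\log\beta=\Delta d_0(a-a_0)$$
for a real number $a_0$ that does not depend on the zero. Also,
$$|Q(z+d_0)|\ge|1-e^{-u}|\ge\tfrac12\min(|u|,1).$$

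Zeros with the same real part are conjugate. Distinct real parts of zeros in the disc differ by at least $cR^{-3}$. To see this, note that (8) gives
$$a^2(a^2-a_1)=\pi^2(2j+1)^2/\tilde\Delta^2.$$
The left side has derivative $O(R^3)$, and distinct values of the right side differ by at least $c$. A single value gives only the two real parts $\pm a$, with $|a|\ge c/R$.

It follows that $|a-a_0|\ge cR^{-3}$ at all zeros in the disc, except for at most one conjugate pair $z_*,\bar z_*$. If there is no exception, let $z_*$ be any zero in the disc. At all the other zeros, $|q(z+d_0)|\ge|d_0|e^{-CR^2}$.

*Step 2: the interval has small probability.* Put $h(z)=(z-z_*)(z-\bar z_*)k_J(z)$. By (9), (11) and Step 1, Lemma 5 applies to $h$ and $\tilde Q$ with
$$M=CR^2H_J,\qquad\nu=e^{CR^2}\big(\rho H_J+\eta'/|d_0|\big).$$
On the real line, $|t-z_*|^2\ge c/R^2$. So for $|t|\le\theta'R$,
$$k_J(t)\le CH_Je^{-cR^2}+e^{CR^2}\big(\rho H_J+\eta'/|d_0|\big).$$
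To integrate $\mu_J$, use $\mu_J\le Ck_J$ on this range and (9) outside it. This gives
$$P(A)\le CH_Je^{-cR^2}+e^{CR^2}\big(\rho H_J+\eta'/|d_0|\big).$$

*Step 3: summation.* Sum over $J$ and choose $\rho=e^{-(C+c)R^2}$. We obtain
$$P_X(|f-f_*|\ge\epsilon)\le Ce^{-cR^2}+\frac{\eta}{\epsilon}\,e^{CR^2+CRL}.$$
Take $R^2=C'\log(1/\delta)$, with $C'$ so large that $R\ge R_0$ and the first term is at most $\delta/2$. For the stated $\epsilon$, the second term is also at most $\delta/2$.

For the $L^2$ bound, take $\delta=\eta^{c}$ with $c$ small enough that $\epsilon\le\eta^{1/2}$. Then use $\|f-f_*\|_{L^2(P_X)}^2\le\epsilon^2+4B^2\delta$. If $\eta^c>\frac12$, the bound is trivial. ∎

### A.5 Proof of Theorem 3

Constants here depend on $G$ and $s$. We use the pair of models from Appendix A.3, with $d=2\epsilon$ and $\kappa_0\equiv\frac12$. We choose $\kappa_d$ so that it nearly cancels the shift.

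Write $-q'/q=\tau_-y+h(y)$, where $h=-Q'/Q$. By (8), $h$ is holomorphic in a strip $|\operatorname{Im}z|\le b_0$, and it has Gaussian decay there. Shifting the contour shows that its Fourier transform satisfies $|\hat h(\omega)|\le Ce^{-b_0|\omega|}$. Also, $(\log q)''$ is bounded on $\mathbb R$.

Put $\Omega=s^{-1}\sqrt{\log(1/d)}$. Define a real function $g$ by
$$\hat g(\omega)=\hat h(\omega)\,e^{s^2\omega^2/2}\,1\{|\omega|\le\Omega\}.$$
Then $\|g\|_\infty\le Cd^{-1/2}$ and $\|\varphi_s*g-h\|_\infty\le Ce^{-b_0\Omega}$.

Let $\operatorname{cl}$ denote clipping to $[-\frac14,\frac14]$, so that $|\operatorname{cl}(x)-x|\le x^2$. Set
$$\kappa_d(u)=\tfrac12\big[1-\operatorname{cl}(\tau_-du)-d\,g(u)\big].$$
For small $d$, this function takes values in $[\frac14,\frac34]$. Writing $2k_d=1-v$, we have
$$|v(y)|\le\min\{\tfrac12,\,Cd(1+|y|)\},\qquad v=-d\,\frac{q'}{q}+O\big(de^{-b_0\Omega}+d^2(1+y^2)\big).$$

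Taylor's formula gives $\log q(y-d)-\log q(y)=-d\,q'(y)/q(y)+O(d^2)$. The first-order terms therefore cancel in the ratio of the densities (7):
$$\big|\log(p_d/p_0)\big|\le C\big(de^{-b_0\Omega}+d^2(1+y^2)\big).$$
The Kullback–Leibler divergence between the two models is
$$\int(p_0-p_d)\log\frac{p_0}{p_d}\le\int(p_0+p_d)\log^2\frac{p_0}{p_d}\le Cd^2e^{-2b_0\Omega}.$$

Now add a uniform index $i\in\{1,\dots,N\}$ to both $Z$ and $X$. Use model $+$ or model $-$ separately for each index. This gives $2^N$ models, and we let $\mathcal F$ be the set of their causal predictors.

Consider two models that differ at one index. Their $n$-sample divergence is at most $Cnd^2e^{-2b_0\Omega}/N$, which is at most $\frac18$ under the stated bound on $n$. By Pinsker's inequality their total variation distance is at most $\frac14$.

By Assouad's lemma (Tsybakov 2009, Theorem 2.12), in some model the expected number of indices with $|\hat f(i,1)-f_*(i,1)|\ge d/2$ is at least $3N/8$. Each point $(i,1)$ has probability at least $1/(8N)$. Hence
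$$\mathbb E\,P_X(|\hat f-f_*|\ge\epsilon)\ge\tfrac{3}{64}>\tfrac1{25}.\qquad∎$$

### A.6 Proof of Proposition 1

**(a)** Given $X=x$, the density of $Y$ is $q_{G_x}(y-f_*(x))$ times the exponential of an entire function of $y$. Its complex zeros are therefore exactly the zeros of $q_{G_x}$, translated by $f_*(x)$.

This set is not empty. Otherwise Hadamard's factorization theorem would make $q_{G_x}$ the exponential of a quadratic. Its rates along the real and imaginary axes would then force $\tau_-=\tau_+$.

Since $q_{G_x}$ is even, the zero set is symmetric about $f_*(x)$. If it were also symmetric about another real point, it would be invariant under a nonzero real translation. This contradicts (6). So the conditional law of $Y$ determines $f_*(x)$.

**(b)** The shared kernel cancels from the likelihood ratio of the two domains. Hence, for some function $r$,
$$\log\frac{dP_1}{dP_2}(x,y)=r(x)-\tfrac12\big(\tau_1(x)-\tau_2(x)\big)\big(y-f_*(x)\big)^2.$$
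This is a nondegenerate quadratic in $y$. Its values on a support of at least three points determine it, and its vertex is $f_*(x)$. ∎
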